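# The Critical Pole Speed for Safe Gain Updates in Single-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint identification and control produces a new feedback gain at every step. A natural design condition keeps the poles of each frozen closed loop in a disc of radius $\epsilon<1$. For controllable single-input plants, we determine how fast these poles may move. If their total displacement per step is at most $\delta$, the growth rate of the state is at most $\min_{r>\epsilon} r\exp\big(\delta r/(r^2-\epsilon^2)\big)$, whatever the plant and its order. For every $\epsilon$ and $\delta$, periodic gains with real poles approach this rate as the order grows. The order-independent critical speed is therefore exactly $\max_{\epsilon\le r\le1}(r-\epsilon^2/r)\log(1/r)$. For fixed $\epsilon$, we also find the shortest safe interval between gain updates, up to an additive term logarithmic in the order. With two independent inputs, no criterion of this kind based on pole speed is possible.

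## 1. INTRODUCTION

A controller that is redesigned while its plant is being identified makes the closed loop time-varying. Somarakis et al. (2020) study such a scheme for a plant $(A,B)$ in which some entries of $A$ are unknown. Their control objective, and the conclusion of their Theorem 8, is a bound $\epsilon$ on the spectral radius of $A-BK_t$ at each time. Their identification results need the time-varying loop itself to be stable. They report that simulations are safe when $\epsilon$ is well below one, and they leave open the search for explicit safety conditions on the control policy.

We ask what must be added to their pole-radius condition to make it a safety certificate, and how weak the addition can be.

*Related Literature* Desoer (1970) proved that a bounded matrix sequence with spectral radii uniformly below one is stable if its increments are small enough. Quantitative versions are due to Amato et al. (1993) and Hill and Ilchmann (2011). In continuous time, Gao et al. (2018) and Liu (2022) use total variation, which also covers switching with an average dwell time (Hespanha and Morse, 1999). Zames and Wang (1991) give an input-output theory. The same question arises for time-varying autoregressions (Moulines et al., 2005) and recursive filters (Laroche, 2007; Werner and McClellan, 2022).

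Many of these results cover more systems than ours. They are sufficient conditions, and they involve overshoot constants, Lyapunov matrices or system norms that the pole radius does not control uniformly in the order. We know of no earlier sharp criterion in terms of pole radius and pole speed alone.

Our upper bound follows the usual method of comparing frozen Lyapunov functions, with the comparison supplied by Harnack's inequality (Ransford, 1995, §1.3). The choice of total root displacement as the measure of variation was suggested by the estimates of Gontcharoff (1930) for zeros of successive derivatives. Our lower bounds use Lagrange inversion and a standard estimate for large powers of a series (Flajolet and Sedgewick, 2009).

*Contribution* For controllable single-input plants of order $n$, with all frozen poles in the disc of radius $\epsilon$, we prove the following.

i. The worst growth rate over all orders at pole speed $\delta$ is given by an explicit formula (Theorem 6). The resulting critical speed tends to $1/e$ as $\epsilon\to0$ and is asymptotic to $(1-\epsilon)^2/2$ as $\epsilon\to1$. The exponent two is optimal for each fixed $n\ge2$.

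ii. If at most one pole is relocated per step, by any distance, the order-independent critical radius is $3-2\sqrt2$ (Theorem 9).

iii. For fixed $\epsilon$, the shortest safe interval between updates is $n\tau(\epsilon)+O(\log n)$, with $\tau(\epsilon)$ explicit (Theorem 10).

The pole-radius condition is a hypothesis throughout. We do not analyze a particular estimator, and the upper bounds hold however the gains depend on the data.

## 2. NOTATIONS & DEFINITIONS

We write $\|\cdot\|$ for the Euclidean and induced norms, $\rho(\cdot)$ for the spectral radius and $\preceq$ for the semidefinite order. The coefficient of $\zeta^k$ in a power series $f$ is $[\zeta^k]f$.

On the disc $|\lambda|<r$, let $h_r$ be the hyperbolic distance with length element $r|d\lambda|/(r^2-|\lambda|^2)$. If $|\lambda|,|\lambda'|\le\epsilon<r$, then

$$h_r(\lambda,\lambda')\le\frac{r\,|\lambda-\lambda'|}{r^2-\epsilon^2},\qquad h_r(\lambda,\lambda')\le\log\frac{r+\epsilon}{r-\epsilon}.\tag{1}$$

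The first bound comes from the straight segment, and the second from the path through the origin. Throughout, $\epsilon\in(0,1)$ and

$$\psi(\zeta)=\frac{1+\epsilon\zeta}{1-\epsilon\zeta}.$$

## 3. PROBLEM SETUP

The model is that of Somarakis et al. (2020):

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=x_t+\xi_t,\qquad u_t=-K_ty_t+v_t.\tag{2}$$

The noises $w_t$ and $\xi_t$ have Gaussian laws that do not depend on $t$. The excitation $v_t$ is uniformly bounded and $x_0$ is fixed. The next assumption is in force except in Proposition 12.

*Assumption 1.* The pair $(A,B)$ is controllable and $B\in\mathbb R^{n\times1}$.

### *3.1 Pole Radius and Pole Speed*

Put $F_t=A-BK_t$ and $\Phi(t,s)=F_{t-1}\cdots F_s$. The eigenvalues $\lambda_{1,t},\dots,\lambda_{n,t}$ of $F_t$, listed with multiplicity, are the *frozen poles*. A sequence of real gains is *$\epsilon$-admissible* if $\rho(F_t)\le\epsilon$ for all $t$. This is condition (12) of Somarakis et al. (2020). The *pole speed* and the *growth rate* are

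$$\Delta_t=\min_\pi\sum_{i=1}^n|\lambda_{i,t}-\lambda_{\pi(i),t+1}|,\qquad \Gamma=\limsup_{t\to\infty}\|\Phi(t,0)\|^{1/t},$$

where $\pi$ ranges over permutations. For gains of period $T$, we have $\Gamma=\rho(\Phi(T,0))^{1/T}$.

### *3.2 Canonical Coordinates*

A fixed change of coordinates affects neither the poles nor $\Gamma$. In all constructions we therefore use controller canonical form, with $B=e_1$ and $x_t=(\eta_t,\dots,\eta_{t-n+1})^T$. Gains are then in affine bijection with real polynomials

$$p(\zeta)=1+a_1\zeta+\dots+a_n\zeta^n=\prod_{i=1}^n(1-\lambda_i\zeta).$$

The closed-loop matrix $F[p]$ has first row $-(a_1,\dots,a_n)$, ones on the subdiagonal and zeros elsewhere. If $\deg p<n$, the remaining poles are at zero. The bijection shows that the set $\{K:\rho(A-BK)\le\epsilon\}$ is compact.

We shall use the following rule. Suppose that $S(\zeta)=\sum_{t\ge0}\eta_t\zeta^t$ satisfies

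$$\eta_0=1,\qquad [\zeta^t]\,p_tS=0\quad(1\le t\le L-1).\tag{3}$$

These equations are the closed-loop recursion started at $x_0=B$, with $\eta_t=0$ for $t<0$. For any two polynomials $p,\tilde p$ as above, $F[p]-F[\tilde p]=Bq$, where $q$ is the row of coefficients of $\zeta,\dots,\zeta^n$ in $\tilde p-p$. Hence

$$q\,F[p_{L-1}]\cdots F[p_1]\,B=[\zeta^L]\,(\tilde p-p)S.\tag{4}$$

## 4. PRELIMINARY RESULTS

This section provides one inequality for the upper bounds and three lemmas for the lower bounds.

### *4.1 A Hyperbolic Growth Bound*

*Proposition 2.* Fix $r>\epsilon$. There is $C=C(A,B,\epsilon,r)$ such that every $\epsilon$-admissible sequence satisfies

$$\|\Phi(t,s)\|\le C\,r^{t-s}\exp\Big(\sum_{k=s}^{t-1}H_k\Big),\qquad t\ge s,$$

where $H_k=\min_\pi\sum_ih_r(\lambda_{i,k},\lambda_{\pi(i),k+1})$.

*Proof.* Define the normalized Gramian

$$W_t=c_t\sum_{k\ge0}r^{-2k-2}F_t^kBB^T(F_t^T)^k,\qquad c_t=\prod_{i=1}^n\big(r^2-|\lambda_{i,t}|^2\big).$$

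It is positive definite because $(F_t,B)$ is controllable, and

$$F_tW_tF_t^T=r^2W_t-c_tBB^T\preceq r^2W_t.\tag{5}$$

Let $R(z)=\operatorname{adj}(zI-A)B$. The matrix determinant lemma gives

$$(zI-F_t)R(z)=B\big(\det(zI-A)+K_tR(z)\big)=B\det(zI-F_t).$$

Thus $(zI-F_t)^{-1}B=R(z)/\prod_i(z-\lambda_{i,t})$, and the numerator does not depend on the gain. By Parseval's identity, with $z=re^{\mathrm i\varphi}$,

$$W_t=\frac1{2\pi}\int_0^{2\pi}R(z)R(z)^*\prod_{i=1}^nP(\lambda_{i,t},z)\,d\varphi,\qquad P(\lambda,z)=\frac{r^2-|\lambda|^2}{|z-\lambda|^2}.\tag{6}$$

The Wirtinger derivative of $\log P$ is

$$\partial_\lambda\log P=\frac{r^2-\bar\lambda z}{(z-\lambda)(r^2-|\lambda|^2)}.$$

On $|z|=r$ we have $|r^2-\bar\lambda z|=r|z-\lambda|$. The gradient of $\log P$ in $\lambda$ therefore has length $2r/(r^2-|\lambda|^2)$. Integrating along paths gives Harnack's inequality,

$$P(\lambda,z)\le e^{2h_r(\lambda,\lambda')}P(\lambda',z).$$

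Applying it to each factor in (6) yields $W_t\preceq e^{2H_t}W_{t+1}$. Together with (5) and induction, this gives

$$\Phi(t,s)W_s\Phi(t,s)^T\preceq r^{2(t-s)}\exp\Big(2\sum_{k=s}^{t-1}H_k\Big)W_t.$$

The Gramian is a continuous function of the gain, which lies in a compact set. Hence $c_-I\preceq W_t\preceq c_+I$ for constants $c_\pm>0$, and $C=\sqrt{c_+/c_-}$ works. ∎

### *4.2 Periodic Schedules*

A large transient need not produce instability when a schedule is repeated. The next lemma turns two large scalar responses into a large eigenvalue.

*Lemma 3.* Let $X,Y,U_0,U_1,V_0,V_1$ be $n\times n$ matrices with $U_0-U_1=Bq$ and $V_0-V_1=B\tilde q$. Then, for some $i,j\in\{0,1\}$,

$$\rho(V_jYU_iX)\ge\frac{|qXB|\,|\tilde qYB|}{4n}.$$

*Proof.* We have

$$\sum_{i,j}(-1)^{i+j}\operatorname{tr}(V_jYU_iX)=\operatorname{tr}(B\tilde qYBqX)=(\tilde qYB)(qXB).$$

One of the four traces has at least a quarter of this modulus. Every $n\times n$ matrix $M$ satisfies $|\operatorname{tr}M|\le n\rho(M)$. ∎

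The two responses can be computed exactly when successive polynomials have a constant ratio.

*Lemma 4.* Let $L\ge2$, and let $m$ be a real rational function with $m(0)=1$ and $m(-\zeta)=1/m(\zeta)$. Suppose that $p_s=p_0m^s$, $0\le s\le L$, are real polynomials of degree at most $n$ with constant term one. Then there is a $2L$-periodic sequence $F_t=F[p_{s(t)}]$, with $|s(t+1)-s(t)|\le1$ for all $t$, such that

$$\Gamma\ge\left(\frac{\big|[\zeta^L]m^{L-1}\big|}{2\sqrt n\,(L-1)}\right)^{1/L}.$$

*Proof.* Put $S=(1-\zeta m'/m)/p_0$. For $s\ge1$ we have $p_sS=m^s-\zeta(m^s)'/s$, so

$$[\zeta^k]\,p_sS=\Big(1-\frac ks\Big)[\zeta^k]m^s.\tag{7}$$

This vanishes at $k=s$, so $S$ satisfies (3). Take

$$X=F[p_{L-1}]\cdots F[p_1],\qquad U_0=F[p_{L-1}],\qquad U_1=F[p_L].$$

By (4) and (7),

$$qXB=[\zeta^L](p_L-p_{L-1})S=\frac{[\zeta^L]m^{L-1}}{L-1}.$$

For the return trip take

$$Y=F[p_1]\cdots F[p_{L-1}],\qquad V_0=F[p_1],\qquad V_1=F[p_0].$$

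The same computation applies to the reversed list $p_{L-s}=p_L(1/m)^s$. Since $1/m(\zeta)=m(-\zeta)$, it gives $|\tilde qYB|=|qXB|$.

Repeat periodically the product selected by Lemma 3. Over one period, the indices in order of time are

$$1,\dots,L-1,\quad(L-1\text{ or }L),\quad L-1,\dots,1,\quad(1\text{ or }0).$$

There are $2L$ of them, and cyclically adjacent ones differ by at most one. Taking the $2L$-th root of the bound in Lemma 3 finishes the proof. ∎

### *4.3 Coefficients of Large Powers*

We use the lattice local limit theorem (Gnedenko and Kolmogorov, 1954, §49). Let $Z_N$ be a sum of $N$ independent copies of an integer-valued variable with mean $\nu$, variance $\sigma^2\in(0,\infty)$ and maximal span one. Then, uniformly in $k\in\mathbb Z$,

$$\sigma\sqrt{2\pi N}\;\mathbb P(Z_N=k)-e^{-(k-\nu N)^2/(2\sigma^2N)}\longrightarrow0.$$

*Lemma 5.* Let $f$ have positive Taylor coefficients and converge for $|\zeta|<1/\epsilon$. Let $\nu>0$, and let $r>\epsilon$ be a stationary point of $r\mapsto r^\nu f(1/r)$. There is $c>0$ such that, for all large $N$ and all integers $k$ with $|k-\nu N|\le\sqrt N$,

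$$[\zeta^k]f^N\ge c\,N^{-1/2}\,r^kf(1/r)^N.$$

*Proof.* Consider the law with generating function $f(\zeta/r)/f(1/r)$. It charges every nonnegative integer and has finite variance. Its mean is $f'(1/r)/(rf(1/r))$, which equals $\nu$ by stationarity. Since $[\zeta^k]f^N=r^kf(1/r)^N\,\mathbb P(Z_N=k)$, the local limit theorem gives the claim. ∎

## 5. THE CRITICAL POLE SPEED

For $\delta>0$ define

$$g(\epsilon,\delta)=\min_{r>\epsilon}\;r\exp\Big(\frac{\delta r}{r^2-\epsilon^2}\Big).\tag{8}$$

The minimum exists because the expression diverges at both ends of $(\epsilon,\infty)$.

### *5.1 The Exact Growth Rate*

The upper bound below needs the speed limit only on average. The matching example obeys it at every step.

*Theorem 6.* Let Assumption 1 hold, let $\delta>0$, and write $g=g(\epsilon,\delta)$.

(a) Suppose that an $\epsilon$-admissible sequence satisfies, for some $\delta_0\ge0$,

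$$\sum_{k=s}^{t-1}\Delta_k\le\delta(t-s)+\delta_0\qquad\text{for all }t>s.\tag{9}$$

Then $\|\Phi(t,s)\|\le Cg^{t-s}$ for all $t\ge s$, where $C=C(A,B,\epsilon,\delta,\delta_0)$.

(b) There are $n_0$ and $C_0$, depending only on $\epsilon$ and $\delta$, with the following property. Every plant of order $n\ge n_0$ has a periodic $\epsilon$-admissible sequence with real frozen poles such that $\Delta_t\le\delta$ for all $t$ and

$$\Gamma\ge g\,\Big(1-C_0\sqrt{\tfrac{\log n}{n}}\Big).$$

*Proof.* Let $r$ attain the minimum in (8).

(a) By (1), $H_k\le r\Delta_k/(r^2-\epsilon^2)$. Insert this and (9) in Proposition 2.

(b) Set

$$j=\big\lceil\sqrt{n/\log n}\,\big\rceil,\qquad L=\Big\lfloor\frac n{2j}\Big\rfloor,\qquad a=\epsilon-\frac\delta{2j}.$$

For large $n$ we have $a>0$ and $L\ge2$. For $0\le s\le L$ let

$$p_s(\zeta)=\big[(1-\epsilon\zeta)(1+a\zeta)\big]^{j(L-s)}\,\big[(1-a\zeta)(1+\epsilon\zeta)\big]^{js}.$$

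Each $p_s$ has degree $2jL\le n$, and all its poles lie in $[-\epsilon,\epsilon]$. Passing from $p_s$ to $p_{s+1}$ moves $j$ poles from $\epsilon$ to $a$ and $j$ poles from $-a$ to $-\epsilon$. The total displacement is $2j(\epsilon-a)=\delta$. The common ratio is

$$m(\zeta)=\left[\frac{(1-a\zeta)(1+\epsilon\zeta)}{(1-\epsilon\zeta)(1+a\zeta)}\right]^j=\exp\Big(2j\sum_{k\text{ odd}}\frac{\epsilon^k-a^k}{k}\,\zeta^k\Big),$$

and it satisfies $m(-\zeta)=1/m(\zeta)$. Lemma 4 thus provides an admissible periodic sequence with $\Delta_t\le\delta$ for all $t$.

To bound its growth rate, compare $m$ with

$$f(\zeta)=\exp\Big(\frac{\delta\zeta}{1-\epsilon^2\zeta^2}\Big)=\exp\Big(\sum_{k\text{ odd}}\delta\epsilon^{k-1}\zeta^k\Big),$$

which does not depend on $n$. For odd $k$,

$$2j\,\frac{\epsilon^k-a^k}{k}\ge\delta a^{k-1}\ge\Big(\frac a\epsilon\Big)^k\delta\epsilon^{k-1}.$$

Exponentiation preserves coefficientwise inequalities between series with nonnegative coefficients. Therefore

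$$[\zeta^L]m^{L-1}\ge(a/\epsilon)^L\,[\zeta^L]f^{L-1}.$$

The function minimized in (8) is $rf(1/r)$. Lemma 5, with $\nu=1$, $N=L-1$ and $k=L$, gives $[\zeta^L]f^{L-1}\ge c_1L^{-1/2}g^L$, where $c_1=c_1(\epsilon,\delta)>0$. Since $L\le n$, Lemma 4 yields

$$\Gamma\ge g\,\Big(1-\frac{\delta}{2j\epsilon}\Big)\Big(\frac{c_1}{2n^2}\Big)^{1/L}.$$

Both $1/j$ and $(\log n)/L$ are $O(\sqrt{\log n/n})$, which proves (b). ∎

*Corollary 7.* Define

$$\delta_*(\epsilon)=\max_{\epsilon\le r\le1}\Big(r-\frac{\epsilon^2}{r}\Big)\log\frac1r.$$

If $0<\delta<\delta_*(\epsilon)$, every $\epsilon$-admissible sequence satisfying (9) gives a uniformly exponentially stable loop, in every order. If $\delta>\delta_*(\epsilon)$, every plant of sufficiently large order has a periodic $\epsilon$-admissible sequence with $\Delta_t\le\delta$ for all $t$ and $\Gamma>1$. Moreover,

$$\frac{(1-\epsilon)^2}{4}\le\delta_*(\epsilon)<\frac1e,\qquad\lim_{\epsilon\to0}\delta_*(\epsilon)=\frac1e,\qquad\lim_{\epsilon\to1}\frac{\delta_*(\epsilon)}{(1-\epsilon)^2}=\frac12.$$

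*Proof.* Taking logarithms in (8) shows that $g<1$ if $\delta<\delta_*$ and $g>1$ if $\delta>\delta_*$. Theorem 6 then gives the first two claims.

For $\epsilon<r<1$, the function being maximized equals

$$(r-\epsilon)(1-r)\cdot\frac{r+\epsilon}{r}\cdot\frac{\log(1/r)}{1-r}.$$

The product $(r-\epsilon)(1-r)$ has maximum $(1-\epsilon)^2/4$. The two fractions are at least one, and they tend uniformly to $2$ and $1$ as $\epsilon\to1$. This gives the lower bound and the last limit. The function is also strictly less than $r\log(1/r)\le1/e$, and its value at $r=1/e$ tends to $1/e$ as $\epsilon\to0$. ∎

In particular, no positive pole radius is safe in all orders once the pole speed is allowed to reach $1/e$.

### *5.2 Plants of Fixed Order*

The examples in Theorem 6 have large order. Parametric resonance shows that, for $\epsilon$ near one, the limit $\delta_*$ loses at most an absolute factor in every order $n\ge2$.

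*Proposition 8.* There are absolute constants $\epsilon_0<1$ and $C_1$ such that, for $\epsilon_0\le\epsilon<1$, every plant of order $n\ge2$ has a periodic $\epsilon$-admissible sequence with $\Delta_t\le C_1(1-\epsilon)^2$ for all $t$ and $\Gamma>1$.

*Proof.* The function $y(s)=\sin s\cdot\exp\big(\frac14\int_0^s\sin^2\omega\,d\omega\big)$ solves $y''+Qy=0$, where

$$Q(s)=1-\tfrac12\sin2s-\tfrac1{16}\sin^4s\in\big[\tfrac7{16},\tfrac32\big].$$

Since $y(s+\pi)=-e^{\pi/8}y(s)$, the monodromy matrix over $[0,\pi]$ has spectral radius at least $e^{\pi/8}>e^{1/3}$.

For an integer $N$, put $\alpha=\pi/N$ and consider

$$\eta_{t+1}=\big(2-\alpha^2Q(t\alpha)\big)\eta_t-\eta_{t-1}.$$

In the coordinates $(\eta_t,(\eta_t-\eta_{t-1})/\alpha)$, the step matrix is

$$I+\alpha\begin{bmatrix}0&1\\-Q(t\alpha)&0\end{bmatrix}+O(\alpha^2),$$

uniformly in $t$. By convergence of Euler's method, the product over $N$ steps tends to the monodromy matrix. Its spectral radius thus exceeds $e^{1/3}$ for all large $N$.

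For large $N$, the frozen poles are $e^{\pm\mathrm i\varphi_t}$ with $\varphi_t=2\arcsin\big(\alpha\sqrt{Q(t\alpha)}/2\big)$. Because $\sqrt Q$ is smooth, they move by $O(\alpha^2)$ per step.

Multiply both poles by $\epsilon$, which replaces $\eta_t$ by $\epsilon^t\eta_t$, and put the other $n-2$ poles at zero. The resulting sequence is admissible, with $\Gamma\ge\epsilon e^{1/(3N)}$ and $\Delta_t=O(N^{-2})$. For $\epsilon$ near one, take $N=\lfloor1/(4\log(1/\epsilon))\rfloor$. ∎

## 6. SAFETY UNDER LARGE GAIN UPDATES

We now let poles jump anywhere in the disc. We limit either how many of them move or how often they move.

### *6.1 Few Poles per Update*

*Theorem 9.* Let Assumption 1 hold. Fix an integer $j\ge1$ and put $\gamma_j=\min_{r>\epsilon}r\,\psi(1/r)^j$. Consider $\epsilon$-admissible sequences in which at most $j$ poles, counted with multiplicity, change at each step. All of them satisfy $\|\Phi(t,s)\|\le C\gamma_j^{t-s}$ with $C=C(A,B,\epsilon,j)$. The supremum of their growth rates tends to $\gamma_j$ as $n\to\infty$.

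In particular, $\gamma_1=(3+2\sqrt2)\epsilon$. Moving one pole per step is thus always safe if $\epsilon<3-2\sqrt2$, and can be unsafe in large order if $\epsilon>3-2\sqrt2$.

*Proof.* By (1), $H_k\le j\log\psi(1/r)$. Proposition 2 at the minimizing $r$ gives the upper bound.

For the lower bound, take $L=\lfloor n/j\rfloor$ and

$$p_s=(1-\epsilon\zeta)^{j(L-s)}(1+\epsilon\zeta)^{js},$$

so that $m=\psi^j$. Lemma 4, together with Lemma 5 for $f=m$ and $\nu=1$, gives a sequence of the required kind with $\Gamma\ge\gamma_j(c/n^2)^{1/L}$. Here $c=c(\epsilon,j)>0$, so the bound tends to $\gamma_j$.

For $j=1$, the minimum of $r(r+\epsilon)/(r-\epsilon)$ is attained at $r=(1+\sqrt2)\epsilon$. ∎

### *6.2 The Optimal Hold Time*

A gain sequence has *hold time* $d$ if any two of its changes are at least $d$ steps apart. Define

$$\tau(\epsilon)=\min_{\epsilon<r<1}\frac{\log\frac{r+\epsilon}{r-\epsilon}}{\log\frac1r}.\tag{10}$$

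The ratio diverges at both endpoints, so the minimum exists.

*Theorem 10.* Let Assumption 1 hold.

(a) If $d>n\tau(\epsilon)$, every $\epsilon$-admissible sequence with hold time $d$ gives a uniformly exponentially stable loop. The constants depend only on $A,B,\epsilon$ and $d$.

(b) There is $C_2=C_2(\epsilon)$ such that every plant of sufficiently large order $n$ has a periodic $\epsilon$-admissible sequence with hold time at least $n\tau(\epsilon)-C_2\log n$ and $\Gamma>1$. The sequence uses only two gains.

*Proof.* Let $r$ attain the minimum in (10) and write $\tau=\tau(\epsilon)$. Then $\psi(1/r)=r^{-\tau}$.

(a) We have $H_k=0$ unless the gain changes, and then $H_k\le n\log\psi(1/r)$ by (1). A window of length $t-s$ contains at most $(t-s)/d+1$ changes. Proposition 2 gives decay at the rate $r^{1-n\tau/d}<1$.

(b) Let $p=(1-\epsilon\zeta)^n$, $\tilde p=(1+\epsilon\zeta)^n$ and $k\ge2$. Apply Lemma 3 with

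$$X=F[p]^{k-1},\quad Y=F[\tilde p]^{k-1},\quad U_0=V_0=F[p],\quad U_1=V_1=F[\tilde p].$$

Formula (4), first with $S=1/p$ and then with $S=1/\tilde p$, gives

$$qXB=[\zeta^k]\psi^n,\qquad \tilde qYB=-[\zeta^k]\psi^{-n}.$$

These numbers have equal moduli, because $1/\psi(\zeta)=\psi(-\zeta)$. Hence some $2k$-periodic sequence with hold time $k-1$ satisfies

$$\rho\big(\Phi(2k,0)\big)\ge\frac{\big([\zeta^k]\psi^n\big)^2}{4n}.\tag{11}$$

By (10), the function $s\mapsto s^\tau\psi(1/s)$ is at least one on $(\epsilon,1)$ and equals one at $r$. So $r$ is a stationary point of it. Choose

$$k=\Big\lfloor n\tau-\frac{2\log n}{\log(1/r)}\Big\rfloor.$$

For large $n$, Lemma 5 with $f=\psi$, $\nu=\tau$ and $N=n$ gives

$$[\zeta^k]\psi^n\ge c\,n^{-1/2}r^{k-n\tau}\ge c\,n^{3/2}.$$

The right side of (11) is then at least $c^2n^2/4$, which exceeds one for large $n$. ∎

## 7. PRACTICAL IMPLEMENTATION

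### *7.1 Data-Dependent Gains*

The upper bounds hold along each sample path. They therefore apply when the gains are computed from the same measurements that they feed back.

*Corollary 11.* Let Assumption 1 hold, and let the gains in (2) depend on the data in any measurable way. Fix $0<\delta<\delta_*(\epsilon)$, $\delta_0\ge0$ and $d>n\tau(\epsilon)$. Let $\mathcal E$ be the event that the gains are $\epsilon$-admissible and either satisfy (9) or have hold time $d$. Then, for every $1\le\ell<\infty$,

$$\sup_t\mathbb E\big[\|x_t\|^\ell\,\mathbf 1_{\mathcal E}\big]<\infty.$$

*Proof.* The closed loop is $x_{t+1}=F_tx_t+Bv_t-BK_t\xi_t+w_t$. On $\mathcal E$ the gains lie in a fixed compact set. By Theorems 6(a) and 10(a), there are deterministic constants $C$ and $\beta<1$ such that, on $\mathcal E$,

$$\|x_t\|\le C\beta^t\|x_0\|+C\sum_{s<t}\beta^{t-1-s}\big(\|v_s\|+\|\xi_s\|+\|w_s\|\big).$$

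Minkowski's inequality completes the proof. ∎

Condition (9) concerns the poles of the true closed loop, so in practice it must be checked over a set of models containing the plant. The hold rule can be enforced from $n$ and $\epsilon$ alone.

### *7.2 Several Inputs*

The restriction to one input cannot be dropped from Theorem 6.

*Proposition 12.* Let $(A,B)$ be controllable with $\operatorname{rank}B\ge2$. For every $M>0$ there are gains of period two with all frozen poles at zero and $\Gamma\ge M$.

*Proof.* After a preliminary feedback and changes of coordinates, the plant consists of $\operatorname{rank}B$ decoupled shift registers (Brunovský, 1970). Their leading entries obey $\eta^{(i)}_{t+1}=u^{(i)}_t$. Use $u^{(1)}_t=M\eta^{(2)}_t$ at even times and $u^{(2)}_t=M\eta^{(1)}_t$ at odd times, with all other inputs zero. Each frozen matrix is block triangular with nilpotent diagonal blocks. Yet $\eta^{(2)}_{2k}=M^{2k}\eta^{(2)}_0$. ∎

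## 8. SAFE UPDATES IN QUAD-COPTER DYNAMICS

The linearized planar quad-copter of Somarakis et al. (2020) splits into two controllable single-input subsystems. Thrust drives the altitude, with $n=2$. Torque drives the angle and the horizontal position, with $n=4$. Consider gains that respect this splitting, and take their value $\epsilon=0.6$.

The choice $r=0.78$ gives $\delta_*(0.6)>0.079$. Admissible gains are therefore safe if the poles of each subsystem move by a total of at most $0.079$ per step. The choice $r=0.69$ gives $\tau(0.6)<7.18$, so holding each admissible gain for 29 steps is also safe.

A substantial hold is necessary. Since $[\zeta^k]\psi^4=\frac83k(k^2+2)\epsilon^k$ for $k\ge1$, we have

$$[\zeta^{15}]\psi^4=9080\cdot0.6^{15}>4.2.$$

By (11), two admissible gains can destabilize the fourth-order subsystem even when each is held for at least 14 steps.

## 9. DISCUSSION

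For controllable single-input plants, a bound on the frozen poles becomes a safety certificate once it is paired with a limit on pole speed or on update frequency. Theorems 6 and 10 show that neither $\delta_*(\epsilon)$ nor $\tau(\epsilon)$ can be improved uniformly in the order. Both constants come from Proposition 2, which bounds growth by the hyperbolic length of the pole trajectories.

The transient constant in that proposition does depend on the plant. The exact critical speed at a fixed order remains open, although Corollary 7 and Proposition 8 determine it up to an absolute factor for $n\ge2$ and $\epsilon$ near one. Our unstable examples limit what these pole conditions can certify, and we do not claim that a particular estimator generates them. Establishing the pole-radius condition during early identification is a separate problem.
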